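# The Implicit Penalty of Mini-Batch Dynamic Responsibility: Fixed Class Densities and Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsible softmax layer updates its class weights by $C$ steps of the EM algorithm on each batch of $N$ samples, and passes the result to the next batch. We study these weights over an infinite run, with $N$ large but fixed. We assume that the class densities are fixed and positive, that their ratios have moments of all orders, and that the samples are drawn independently from a mixture of them.

To first order in $1/N$, the batch noise acts as an explicit penalty on the likelihood. The penalty is a spectral function of the soft confusion matrix. On the polytope of maximum likelihood weights it is convex for $C=1$, linear for $C=2$, and concave for $C\ge3$.

For $C\le2$, the weights concentrate near the minimizers of the penalty from every positive start. For $C\ge3$, suppose that the polytope contains a positive vector and that its vertices satisfy a no-ties condition. Then almost every start leads to a vertex, with probability tending to one as $N$ grows, and the vertex can depend on the start.

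For linearly independent densities, a quadratic program gives the $1/N$ bias of the averaged weights. Apart from ties, it also decides which rare classes go extinct. With two classes the threshold is half an example per batch.

# Chapter 1. Introduction

## 1.1 Introduction

This paper identifies what a responsible softmax layer optimizes on a stream of large batches. Coatney [Coa20] proposed the layer for classification with imbalanced data. Given class densities $f_1,\dots,f_K$ and weights $\pi$ in the simplex $S_K$, write $p_\pi=\sum_k\pi_kf_k$. A batch $x_1,\dots,x_N$ gives a matrix $F=(f_k(x_n))$ and a map

$$R_F(\pi)_k=\frac1N\sum_{n=1}^N\frac{\pi_kf_k(x_n)}{p_\pi(x_n)}.$$

Iterating this map is called *dynamic responsibility*. It is the EM algorithm for mixing proportions [DLR77], which is also used to adapt classifiers to new class frequencies [SLD02].

On a single batch of full rank, the iteration converges to the maximum likelihood estimate [Coa20, Theorem 3.8]. The layer itself never completes that iteration. It takes $C$ steps and moves on to a new batch [Coa20, Algorithm 3], so its weights form the Markov chain

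$$\pi_{t+1}=R_{F_t}^{\,C}(\pi_t).\tag{1.1}$$

Coatney asks how $C$ interacts with the batch size. He also observes that linearly dependent densities can produce a continuum of fixed points. We show that, for fixed densities, a single function governs both the effect of $C$ and the choice among these fixed points.

The *soft confusion matrix* records the mean responsibility of class $k$ for a sample from class $j$:

$$A(\pi)_{jk}=\int f_j\,\frac{\pi_kf_k}{p_\pi}.$$

Define

$$\Psi_C(\pi)=\operatorname{tr}\phi_C(A(\pi)),\qquad \phi_C(z)=\int_0^z\frac{1-(1-s)^C}{s(2-s)}\,ds.\tag{1.2}$$

For example, $\Psi_1=-\log\det(I-A/2)$, and $\Psi_2=\operatorname{tr}A$ is the sum of the soft per class recalls.

Assume that the densities are fixed and positive, that their ratios have all moments, and that the data are independent draws from a mixture of them. For large $N$ we prove the following.

1. The long-run growth rate of each class is given, to first order in $1/N$, by the linearized log likelihood gradient corrected by the penalty $\Psi_C/(CN)$ (theorem 3.4).
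2. For $C\le2$, the chain almost surely spends nearly all its time near the maximum likelihood weights that minimize $\Psi_C$, whatever its positive start (theorem 4.1).
3. For $C\ge3$, almost every start leads with high probability to a vertex of the maximum likelihood set. This needs that set to contain a positive vector and to satisfy a no-ties condition (theorem 4.4). Several vertices can each trap the chain forever (example 5.3).
4. At a nondegenerate limit, a quadratic program gives the extinction rates. For linearly independent densities this always applies, and it also gives the $1/N$ bias (theorem 4.5).

Earlier convergence results for online and mini-batch EM [CM09, NFM20, KMR20] use decreasing step sizes and give convergence to stationary points of the likelihood. The chain (1.1) takes full steps and keeps fluctuating.

The closest precedents concern gradient descent with label noise. Blanc et al. [BGVV20] found that such noise penalizes the trace of the Hessian. Li, Wang and Arora [LWA22] derived the limiting flow along a manifold of minimizers. Damian, Ma and Lee [DML21] obtained a log determinant penalty for large steps, of which $\Psi_1$ is an analogue. Pillaud-Vivien, Reygner and Flammarion [PRF22] obtained a weighted Lasso for a diffusion model.

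Another precedent is population dynamics, where growth rates in a random environment decide survival [CW81, SBA11]. Hofbauer and Imhof [HI09] relate time averages of stochastic replicator equations to a game corrected for the noise.

The new features here are the penalty (1.2) and its change from convex to concave as a batch is reused. The analysis treats the discrete chain over infinite time. It also remains valid on the boundary of the simplex, where EM can fail to contract at a geometric rate.

Chapter 2 fixes the model. Chapter 3 derives the growth rates. Chapter 4 determines the weights that the layer selects, and chapter 5 gives examples.

# Chapter 2. Background

## 2.1 Mixture Models and Batches

The following assumptions hold throughout. The integers $K\ge2$ and $C\ge1$ are fixed. The $f_k$ are positive probability densities, and $\Lambda=\max_{j,k}f_j/f_k$ satisfies

$$\int\Lambda^qf_k<\infty\quad\text{for all }q\text{ and }k.$$

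This covers bounded logits and Gaussians with a common covariance.

Fix $\pi^\circ\in S_K$ and a vector $a$ with $\sum_ka_k=0$ and $a_k\ge0$ whenever $\pi_k^\circ=0$. All samples are independent with density $p_{\pi^*}$, where

$$\pi^*=\pi^\circ+a/N.$$

The choice $a=0$ gives a fixed data distribution. A class with $\pi_k^\circ=0$ is rare, with $a_k$ expected examples per batch.

The chain starts at $\pi_0\in\operatorname{Int}S_K$. Write $\pi_t^{(j)}=R_{F_t}^j(\pi_t)$, and put

$$\bar\pi_T=\frac1{CT}\sum_{t<T}\sum_{j<C}\pi_t^{(j)},\qquad \operatorname{Av}\varphi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\varphi(\pi_t).$$

Let $\Lambda_t$ be the mean of $\Lambda$ over batch $t$. Each step on that batch multiplies a weight by a factor in $[1/\Lambda_t,\Lambda_t]$. Constants may depend on the densities and on $\pi^\circ,a,C$.

## 2.2 The Population Map

Put $p=p_{\pi^\circ}$ and $u_k=f_k/p-1$. Let $\mathcal H$ be the span of the $u_k$ in $L^2(p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. On $\mathbb R^K$ we use a dot and $|\cdot|$. Every $h\in\mathcal H$ has mean zero under $p$, so $\langle u_k,h\rangle=\int hf_k$. After a null set is discarded, $|h(x)|\le\text{const}\cdot\|h\|\Lambda(x)$.

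Let $m(y)=\sum_ky_ku_k$, so that $p_\pi=p\,(1+m(\pi))$. The maximum likelihood weights for $p$ form the polytope

$$\mathcal M=\{\pi\in S_K:m(\pi)=0\}.$$

It is a single point when the densities are linearly independent. A vertex $\sigma$ has at most $\dim\operatorname{span}\{f_k\}$ positive entries. No other point of $\mathcal M$ has its support inside $\operatorname{supp}\sigma$.

Define

$$g_k(\pi)=\int\frac{pf_k}{p_\pi},\qquad R(\pi)_k=\pi_kg_k(\pi),$$

$$\mathcal D(\pi)=\int p\log\frac p{p_\pi},\qquad \theta_k(\pi)=\log g_k(\pi)+\langle u_k,m(\pi)\rangle.$$

These functions are smooth on the closed simplex. The second inequality below and its consequence are classical [CT84].

**Lemma 2.1.** *There is a constant $\kappa_0$ such that, for all $k$ and all $\sigma\in\mathcal M$,*

$$|\theta_k|\le\kappa_0\mathcal D,\qquad \sigma\cdot\theta=\sigma\cdot\log g\ge\mathcal D.$$

*For interior $\pi$, the orbit $R^l\pi$ converges to a point $R^\infty\pi\in\mathcal M$. This point is interior if $\mathcal M$ meets $\operatorname{Int}S_K$.*

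*Proof.* Write $m=m(\pi)$. Since $1/\Lambda\le1+m\le\Lambda$ and $\mathcal H$ is finite dimensional,

$$\mathcal D=\int p\,(m-\log(1+m))\ge\int\frac{p\,m^2}{2\Lambda}\ge\text{const}\cdot\|m\|^2.$$

Also $g_k=1-\langle u_k,m\rangle+\int f_km^2/(1+m)$, and $g_k$ is bounded away from zero. Hence $\theta_k=O(\|m\|^2)$.

Jensen's inequality gives $\log g_k\ge\int f_k\log(p/p_\pi)$. Averaging with weights $\sigma_k$ proves the second inequality, which says that

$$\mathrm{KL}(\sigma\|R\pi)\le\mathrm{KL}(\sigma\|\pi)-\mathcal D(\pi).$$

So every limit point $\sigma$ of the orbit lies in $\mathcal M$, and $\mathrm{KL}(\sigma\|R^l\pi)$ decreases to zero. If $\tau\in\mathcal M$ is interior, boundedness of $\mathrm{KL}(\tau\|R^l\pi)$ keeps the limit interior. □

## 2.3 Standard Tools

We use the following facts.

- **Compactness.** Let $G\ge0$ be continuous and vanish exactly on $\mathcal M$. Let $\varphi$ be continuous on a closed set $\mathcal S\subset S_K$ and negative on $\mathcal S\cap\mathcal M$. Then $\varphi\le bG$ on $\mathcal S$ for all large $b$.
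- **The martingale strong law.** If the increments of a martingale $M_T$ are bounded in $L^2$, then $M_T/T\to0$ almost surely.
- **The Dubins–Savage inequality** [DS65]. For a square integrable martingale with $M_0=0$ and predictable variation $V_t$, and for $L,\beta>0$, we have $\mathbb P(\exists t:M_t\ge L+\beta V_t)\le1/(1+\beta L)$.
- **Strict complementarity** [GT56]. A solvable linear program in standard form has a dual optimum whose slack is positive for exactly those variables that vanish in every primal optimum.
- **Attainment** [FW56]. A quadratic function that is bounded below on a polyhedron attains its minimum there.

# Chapter 3. Dynamic Responsibility on a Stream of Batches

## 3.1 A First Look at the $K=2$ Case

A heuristic calculation shows where a penalty comes from. Let $\pi^\circ=(1,0)$ and $\chi^2=\|u_2\|^2$. While class 2 has negligible weight, each step multiplies that weight by the batch mean of $f_2/f_1$. This mean has expectation $1+a_2\chi^2/N$ and variance about $\chi^2/N$. Its logarithm therefore has expectation about $(a_2-\tfrac12)\chi^2/N$, so the noise costs the class half an example per batch. Example 5.1 makes this rigorous.

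With several common classes the weights themselves fluctuate, and later steps are correlated with the batch they use. Both effects are also of order $1/N$. The rest of this chapter shows that all the contributions add up to the derivative of $\Psi_C$.

## 3.2 The Penalty and Its Derivatives

We drop the subscript $C$. The power series of $\phi$ converges for $|z|<2$, and $A(\pi)$ is a stochastic matrix. Hence $\Psi$ is smooth on $S_K$. Put

$$\psi_k(\pi)=D\Psi(\pi)[e_k-\pi],$$

so that $\tau\cdot\psi(\pi)=D\Psi(\pi)[\tau-\pi]$ for $\tau\in S_K$. Define symmetric operators on $\mathcal H$ by

$$P_y=\sum_ky_k\,u_k\otimes u_k,\qquad \langle h,W_kh'\rangle=\int hh'f_k.$$

**Lemma 3.1.** *For $\pi\in\mathcal M$, the operator $P=P_\pi$ has spectrum in $[0,1)$, and*

$$\Psi(\pi)=\phi(1)+\operatorname{tr}\phi(P),\qquad \psi_k(\pi)=\langle u_k,\phi'(P)u_k\rangle-\operatorname{tr}\big(W_kP\phi'(P)\big).\tag{3.1}$$

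*Proof.* A nonzero $h\in\mathcal H$ is not constant, so

$$0\le\langle h,Ph\rangle=\sum_k\pi_k\Big(\int hf_k\Big)^2<\sum_k\pi_k\int h^2f_k=\|h\|^2.$$

For general $\pi$, put $m=m(\pi)$ and define

$$V_\pi=\sum_k\pi_k(u_k-m)\otimes(u_k-m),\qquad \langle h,\mathcal I_\pi h'\rangle=\int\frac{p\,hh'}{1+m}.$$

Then $A_{jk}=\pi_k+\pi_k\langle u_j-m,\mathcal I_\pi(u_k-m)\rangle$. The two matrices in this sum annihilate each other, because $\sum_k\pi_k(u_k-m)=0$. Thus $\operatorname{tr}A^n=1+\operatorname{tr}\big((V_\pi\mathcal I_\pi)^n\big)$ for $n\ge1$.

On $\mathcal M$ we have $V_\pi=P$ and $\mathcal I_\pi=I$. Their derivatives in the direction $e_k-\pi$ are $u_k\otimes u_k-P$ and $I-W_k$. So the derivative of $V_\pi\mathcal I_\pi$ is $u_k\otimes u_k-PW_k$. Summing the power series and its derivative gives (3.1). □

Let $E$ be the linear span of $\mathcal M-\mathcal M$.

**Lemma 3.2.** *On $\mathcal M$, the penalty is convex for $C=1$, affine for $C=2$, and concave for $C\ge3$. If $C\ge3$, $e\in E$ and $P_e\ne0$, then $D^2\Psi[e,e]<0$ throughout $\mathcal M$.*

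*Proof.* We have

$$\phi'(z)=\frac C2\int_0^1\big(1-r\,z(2-z)\big)^{C/2-1}dr.$$

So $\phi''$ has the sign of $2-C$ on $[0,1)$. In an orthonormal eigenbasis of $P_\pi$ with eigenvalues $z_i$, the Daleckii–Krein formula [Bha97, §V.3] gives

$$D^2\Psi(\pi)[e,e]=\sum_{i,j}\frac{\phi'(z_i)-\phi'(z_j)}{z_i-z_j}\,(P_e)_{ij}^2.$$

The quotient is read as $\phi''(z_i)$ when $z_i=z_j$. Each quotient has the sign of $2-C$. □

## 3.3 The Effect of One Batch

We add a bounded corrector to $\log\pi$, as in the method of perturbed test functions [Kus84]. An exact corrector is singular where $P_\pi$ loses rank. We therefore use a finite average along the population orbit, which is smooth on the whole simplex.

**Lemma 3.3.** *There is a constant $\kappa$ with the following property. For every $\epsilon>0$ there are a smooth $B:S_K\to\mathbb R^K$ vanishing on $\mathcal M$, and a continuous $G\ge0$ vanishing exactly on $\mathcal M$, such that (a)–(d) hold for all large $N$. Here*

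$$\lambda(\pi)=\log\pi+B(\pi),\qquad \Delta_{t,k}=\lambda_k(\pi_{t+1})-\lambda_k(\pi_t)+\sum_{j<C}\langle u_k,m(\pi_t^{(j)})\rangle.$$

*The bounds hold for every interior $\pi$ and every $\sigma\in\mathcal M$, with moments conditional on $\pi_t=\pi$.*

- (a) $\sigma\cdot\lambda(\pi)\le\sigma\cdot\log\sigma\le0$.
- (b) $\big|N\,\mathbb E\Delta_{t,k}-C\langle u_k,m(a)\rangle+\psi_k(\pi)\big|\le\epsilon+\kappa NG(\pi)$.
- (c) $N\,\mathbb E[\sigma\cdot\Delta_t]\ge-\sigma\cdot\psi(\pi)-\epsilon+\tfrac12NG(\pi)$.
- (d) $N\operatorname{Var}(\sigma\cdot\Delta_t)\le\epsilon+NG(\pi)$.

Since $m(\sigma)=0$, the quantity $\sigma\cdot\Delta_t$ is just the increment of $\sigma\cdot\lambda$.

*Proof.* **Step 1: the corrector.** For an integer $J$ to be chosen, put $\alpha_l=1-(\lfloor l/C\rfloor+1)/J$ and

$$B=\sum_{l<CJ}\alpha_l\,\theta\circ R^l,\qquad G=\frac1J\sum_{l<CJ}\mathcal D\circ R^l,\qquad d=\frac1J\sum_{l<CJ}\theta\circ R^l.$$

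Comparing coefficients gives

$$\sum_{j<C}\theta\circ R^j+B\circ R^C-B=d.\tag{3.2}$$

By lemma 2.1, $|d_k|\le\kappa_0G$ and $\sigma\cdot d\ge G$. Moreover, telescoping gives

$$\sigma\cdot\lambda(\pi)=\frac1J\sum_{i<J}\sigma\cdot\log R^{Ci}\pi.$$

Gibbs' inequality now proves (a).

**Step 2: a uniform expansion.** Constants in this step may depend on $J$. Let $\hat g_k(\pi)$ be the batch mean of $f_k/p_\pi$, and put $Z=\|\hat g-g\|_{C^3(S_K)}$.

The derivatives of $f_k/p_\pi$ in $\pi$ of order at most four are $O(\Lambda^5)$. The bias of $\hat g$ and of these derivatives is $O(1/N)$. Apply the Marcinkiewicz–Zygmund inequality at each $\pi$, and then the Sobolev embedding $W^{4,q}\subset C^3$ for $q\ge K$. This gives $\mathbb EZ^q=O(N^{-q/2})$ for every $q$.

For $0\le s\le1$, put $g^s=g+s(\hat g-g)$. Multiplication by $g^s$ maps $S_K$ into itself. Run $C$ steps of this map from $\pi$, call the iterates $\pi^{s,j}$, and set

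$$\Phi_k(s)=\sum_{j<C}\Big(\log g_k^s(\pi^{s,j})+\langle u_k,m(\pi^{s,j})\rangle\Big)+B_k(\pi^{s,C})-B_k(\pi).$$

This is defined on the closed simplex. We have $\Phi(1)=\Delta_t$ for interior $\pi$, and $\Phi(0)=d(\pi)$ by (3.2).

Note that $1/g_k^s\le\max(\Lambda_t,\int\Lambda p)$. By the chain rule, for $1\le i\le3$ the derivative $\Phi^{(i)}(s)$ is bounded by $Z^i$ times a fixed polynomial in $Z$ and $\Lambda_t$. So the second order Taylor remainder is $O(N^{-3/2})$ in $L^2$, uniformly in $\pi$.

Further, $\Phi'(0)$ is linear and $\Phi''(0)$ is quadratic in the values and first derivatives of $\hat g-g$ at the points $R^j\pi$. Their coefficients are continuous in $\pi$. It follows that, uniformly in $\pi$,

$$N\,\mathbb E\Phi(1)=Nd+\Gamma^J+O(N^{-1/2}),\qquad N\operatorname{Cov}\Phi(1)=\Sigma^J+O(N^{-1/2}).\tag{3.3}$$

Here $\Gamma^J=\lim N\,\mathbb E[\Phi'(0)+\frac12\Phi''(0)]$ and $\Sigma^J=\lim N\operatorname{Cov}\Phi'(0)$ are continuous on $S_K$.

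**Step 3: the coefficients on $\mathcal M$.** Fix $\pi\in\mathcal M$, and put $P=P_\pi$ and $Q=I-P$. Let $\nu$ be the empirical measure of the batch minus the measure with density $p$. Define $\xi\in\mathcal H$ by $\langle\xi,h\rangle=\nu(h)$.

At weights within $O(s)$ of $\pi$, with image $m$ in $\mathcal H$, expanding $1/(1+m)$ gives

$$g_k^s=1+\langle u_k,s\xi-m\rangle+\langle m,W_km\rangle-s\,\nu(mf_k/p)+O(s^3).$$

One step therefore sends $m$ to $m+P(s\xi-m)+O(s^2)$. Its contribution to $\Phi_k$ is

$$s\,\nu(u_k)+\langle m,W_km\rangle-s\,\nu(mf_k/p)-\tfrac12\langle u_k,s\xi-m\rangle^2+O(s^3).\tag{3.4}$$

The population steps inside $B$ obey the same formulas with $\nu=0$ and $\xi=0$. Up to $O(s^2)$, we thus have $m=s(I-Q^j)\xi$ after $j\le C$ steps. After $l$ further population steps we have $m=sQ^l(I-Q^C)\xi$.

In particular $\Phi_k'(0)=C\nu(u_k)$, so $\sigma\cdot\Phi'(0)=0$. Hence $\sigma^{\mathsf T}\Sigma^J\sigma=0$ on $\mathcal M$ for every $\sigma\in\mathcal M$.

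We have $N\,\mathbb E\nu(u_k)=\langle u_k,m(a)\rangle$. For an operator $X$ on $\mathcal H$, expansion in an orthonormal basis gives

$$N\,\mathbb E\langle\xi,X\xi\rangle\to\operatorname{tr}X,\qquad N\,\mathbb E\,\nu\big((X\xi)f_k/p\big)\to\operatorname{tr}(W_kX).$$

Summing (3.4), we obtain

$$\Gamma_k^J=C\langle u_k,m(a)\rangle-\operatorname{tr}\Big(W_k\sum_{j<C}Q^j\Big)+\operatorname{tr}\Big(\big(W_k-\tfrac12u_k\otimes u_k\big)\,q_J(Q)\Big),$$

where

$$q_J(z)=\sum_{j<C}z^{2j}+(1-z^C)^2\sum_{l<CJ}\alpha_lz^{2l}.$$

As $J\to\infty$, the polynomials $q_J$ increase on $[0,1]$ to

$$\frac{1-z^{2C}+(1-z^C)^2}{1-z^2}=2\phi'(1-z).$$

This includes $z=1$, where $q_J(1)=C=2\phi'(0)$. By Dini's theorem the convergence is uniform. Also $\sum_{j<C}z^j=(1+z)\phi'(1-z)$. Comparison with (3.1) shows that

$$\Gamma_k^J\to C\langle u_k,m(a)\rangle-\psi_k\quad\text{uniformly on }\mathcal M.$$

**Step 4: conclusion.** Fix $J$ so that the error in this limit is below $\epsilon/2$. By (3.3) and compactness, for large $N$,

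$$\big|N\,\mathbb E\Delta_{t,k}-Nd_k-C\langle u_k,m(a)\rangle+\psi_k\big|\le\epsilon+\tfrac12NG.$$

With the bounds on $d$ from step 1, this gives (b) with $\kappa=\kappa_0+\frac12$, and also (c). Compactness applied to $\max_{\sigma\in\mathcal M}\sigma^{\mathsf T}\Sigma^J\sigma-\epsilon/2$ gives (d). □

## 3.4 Growth Rates for Arbitrary $K$

**Theorem 3.4.** *Under the assumptions of section 2.1, for every $\epsilon>0$ there is an $N_0$ with the following property. For every $N\ge N_0$ and every interior start, almost surely $\operatorname{Av}\operatorname{dist}(\cdot,\mathcal M)\le\epsilon$ and, for every $k$,*

$$\limsup_{T\to\infty}\left|\frac NT\log\pi_{T,k}-CN\langle u_k,m(\pi^*-\bar\pi_T)\rangle+\frac1T\sum_{t<T}\psi_k(\pi_t)\right|\le\epsilon.\tag{3.5}$$

Let $\ell(\pi)$ be the expected log likelihood of one sample. The expression $\langle u_k,m(\pi^*-\pi)\rangle$ is the linearization, about $\mathcal M$, of $D\ell(\pi)[e_k-\pi]$. This is the sense in which the chain responds to $\ell-\Psi/(CN)$.

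*Proof.* Apply lemma 3.3, and define

$$U(\pi)=\min_{\sigma\in\mathcal M}\sigma\cdot\big(\log\sigma-\lambda(\pi)\big).$$

By (a), $U\ge0$. Let $\sigma(\pi)$ be the minimizer, which is unique by strict convexity.

Suppose that interior points $\pi$ tend to $\tau\in\mathcal M$. Then $B(\pi)\to0$ and $\mathrm{KL}(\tau\|\pi)\to0$. So $U(\pi)\to0$, and hence $\mathrm{KL}(\sigma(\pi)\|\pi)\to0$. Since $\mathcal M$ is compact, it follows that $|\sigma(\pi)-\pi|\to0$ as $G(\pi)\to0$. Also $\pi\cdot\psi(\pi)=0$. Therefore, for large $N$,

$$\max\big\{|\sigma(\pi)-\pi|,\ \sigma(\pi)\cdot\psi(\pi)\big\}\le\epsilon+\tfrac14NG(\pi).\tag{3.6}$$

The definition of $U$ gives $U(\pi_{t+1})-U(\pi_t)\le-\sigma(\pi_t)\cdot\Delta_t$. By (c) and (3.6),

$$\mathbb E\big[-\sigma(\pi_t)\cdot\Delta_t\mid\pi_t\big]\le\frac{2\epsilon}N-\frac14G(\pi_t).\tag{3.7}$$

The $\Delta_t$ are bounded in $L^2$. Since $U\ge0$, the martingale strong law gives $\operatorname{Av}(NG)\le8\epsilon$.

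By (3.6), $\operatorname{Av}\operatorname{dist}(\cdot,\mathcal M)\le3\epsilon$. Next,

$$\sum_{t<T}\Delta_{t,k}=\log\pi_{T,k}+CT\langle u_k,m(\bar\pi_T)\rangle+\text{a term bounded in }T.$$

Also $m(a)=Nm(\pi^*)$. So (b) and the strong law give (3.5) with the bound $(1+8\kappa)\epsilon$. As $\kappa$ does not depend on $\epsilon$, the theorem follows. □

# Chapter 4. The Weights Selected by the Layer

## 4.1 One or Two Steps per Batch

Let $\mathcal M_C$ be the set of minimizers of $\Psi_C$ on $\mathcal M$.

**Theorem 4.1.** *Under the assumptions of section 2.1, let $C\le2$. For every $\epsilon>0$, all large $N$ and every interior start, almost surely*

$$\operatorname{Av}\operatorname{dist}(\cdot,\mathcal M_C)\le\epsilon.$$

*The same holds for any $C$ if some $\sigma\in\mathcal M$ satisfies $\sigma\cdot\psi\le0$ on $\mathcal M$, with equality only on $\mathcal M_C$.*

*Proof.* If $C\le2$, convexity gives $\sigma\cdot\psi(\pi)\le\Psi(\sigma)-\Psi(\pi)$ on $\mathcal M$. So any $\sigma\in\mathcal M_C$ satisfies the last hypothesis.

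Average (3.5) with weights $\sigma_k$. The middle term vanishes, and $\sigma\cdot\log\pi_T\le0$. Thus, for any $\epsilon'>0$ and large $N$, we have $\operatorname{Av}(-\sigma\cdot\psi)\le\epsilon'$.

Choose $b>0$ so that $\operatorname{dist}(\cdot,\mathcal M_C)+b\,\sigma\cdot\psi<\epsilon/2$ on $\mathcal M$. By compactness there is a $b'$ such that

$$\operatorname{dist}(\cdot,\mathcal M_C)\le\epsilon/2-b\,\sigma\cdot\psi+b'\operatorname{dist}(\cdot,\mathcal M)\quad\text{on }S_K.$$

Now take time averages and use theorem 3.4. □

For $C=2$ the selection rule is a linear program:

$$\text{minimize }\sum_k\pi_k\,\chi^2(f_k\|p)\quad\text{subject to }p_\pi=p,\ \pi\in S_K.$$

## 4.2 Three or More Steps per Batch

**Definition 4.1 (Regular point).** A point $\sigma\in\mathcal M$ is *regular* if $\tau\cdot\psi(\sigma)\ge0$ for all $\tau\in\mathcal M$, with strict inequality whenever $\operatorname{supp}\tau\not\subset\operatorname{supp}\sigma$.

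Thus a vertex is regular when $\Psi$ has positive derivative toward every other vertex. If $\mathcal M$ is a single point, that point is regular.

**Lemma 4.2 (Regular vertices are traps).** *Let $\sigma$ be a regular vertex and let $\delta>0$. There is a neighborhood $\mathcal U$ of $\sigma$ such that, for every $\epsilon>0$, all large $N$ and every interior start in $\mathcal U$,*

$$\mathbb P\big(\operatorname{Av}|\cdot-\sigma|\le\epsilon\big)\ge1-\delta.$$

*Proof.* If $\mathcal M=\{\sigma\}$, use theorem 3.4. Otherwise let $v$ range over the other vertices, and put

$$\gamma=\min_vv\cdot\psi(\sigma)>0,\qquad b=2\kappa+2.$$

Apply lemma 3.3 with tolerance $\gamma/(4b+4)$, and define

$$H_v=v\cdot\lambda-b\,\sigma\cdot\lambda,\qquad \Omega_L=\{\pi\in\operatorname{Int}S_K:\max_vH_v(\pi)\le-L\}.$$

As $\pi\to\sigma$, every $H_v$ tends to $-\infty$, because $v$ has mass outside $\operatorname{supp}\sigma$.

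We first show that $\overline{\Omega_L}\cap\mathcal M$ shrinks to $\sigma$ as $L\to\infty$. By (a), $(v-\sigma)\cdot\lambda\le H_v$. Let points $\pi\in\Omega_L$ tend to a convex combination $\tau=\sigma+\sum_vs_v(v-\sigma)$. Then $\tau\cdot\lambda(\pi)\le-L\sum_vs_v$. The left side tends to $\tau\cdot\log\tau\ge-\log K$. Hence $\sum_vs_v\le(\log K)/L$.

By (b) and (c), $N$ times the expected increment of $H_v$ is at most

$$-v\cdot\psi(\pi)+b\,\sigma\cdot\psi(\pi)+\gamma/4-NG(\pi).$$

At $\pi=\sigma$ the first two terms sum to at most $-\gamma$. Fix $L$ so large that their sum is below $-3\gamma/4$ on $\overline{\Omega_L}\cap\mathcal M$. By compactness, for large $N$ the expected increment is at most $-(\gamma+NG)/(2N)$ throughout $\Omega_L$. By (d), the variance is at most $(b+1)^2(\gamma+NG)/N$.

Stop the chain when it leaves $\Omega_L$, and apply the Dubins–Savage inequality with $\beta=1/(2(b+1)^2)$. From a start in $\Omega_{L+L'}$, the probability of ever leaving is at most the number of vertices divided by $1+\beta L'$. Choose $L'$ to make this less than $\delta$. Then choose $\mathcal U$ with $\mathcal U\cap\operatorname{Int}S_K\subset\Omega_{L+L'}$.

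If the chain never leaves, the strong law gives $H_v(\pi_t)\to-\infty$. So the chain eventually stays in every $\Omega_{L''}$. For large $L''$, compactness gives a $b'$ with

$$|\pi-\sigma|\le\epsilon/2+b'\operatorname{dist}(\pi,\mathcal M)\quad\text{on }\Omega_{L''}.$$

Theorem 3.4 finishes the proof. □

To find which trap is reached, assume that $\mathcal M$ meets $\operatorname{Int}S_K$. Let $\Pi_E$ be the orthogonal projection onto $E$. For $\vartheta\in E$, let $\varsigma(\vartheta)$ maximize $\tau\cdot(\vartheta-\log\tau)$ over $\tau\in\mathcal M$. This is a diffeomorphism from $E$ onto $\mathcal M\cap\operatorname{Int}S_K$, with inverse $\tau\mapsto\Pi_E\log\tau$. On $E$,

$$D\varsigma=\big(\Pi_E\operatorname{diag}(1/\varsigma)\,\Pi_E\big)^{-1},\qquad 0\prec D\varsigma\preceq I.$$

Consider the flow

$$\dot\vartheta=-\Pi_E\,\psi(\varsigma(\vartheta)),\qquad \tau(s)=\varsigma(\vartheta(s)).\tag{4.1}$$

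Its vector field is bounded and Lipschitz. Since $\Pi_E\psi$ is the gradient of $\Psi$ along $\mathcal M$, the value $\Psi(\tau(s))$ is nonincreasing.

**Lemma 4.3.** *Suppose that $\mathcal M$ meets $\operatorname{Int}S_K$. Fix $\pi_0$, and start (4.1) at $\tau(0)=R^\infty\pi_0$. For each $s_1<\infty$, as $N\to\infty$,*

$$\frac1N\sum_{t<Ns_1}|\pi_t-\tau(t/N)|\to0\quad\text{in probability}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and use the objects from the proof of theorem 3.4. Put $\vartheta_t=\Pi_E\lambda(\pi_t)$, so that $\sigma(\pi_t)=\varsigma(\vartheta_t)$.

The conditions $U<\epsilon$ and $|\Pi_E\lambda-\vartheta(0)|<\epsilon$ define a neighborhood of $\tau(0)$. It contains $R^{Ct_0}\pi_0$ for some $t_0$. It then contains $\pi_{t_0}$ with probability tending to one. A fixed time shift is negligible, so we may assume that the chain starts in this neighborhood.

Below, constants depend on $s_1$ but not on $\epsilon$ or $N$. Summing (3.7) gives

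$$\mathbb E\sum_{t<Ns_1}G(\pi_t)=O(\epsilon).$$

Every vector $(\langle u_k,h\rangle)_k$ is orthogonal to $E$, so $\vartheta_{t+1}-\vartheta_t=\Pi_E\Delta_t$. By (b) and (3.6), its conditional mean is

$$-\frac1N\Pi_E\psi(\varsigma(\vartheta_t))+O\big(\epsilon/N+G(\pi_t)\big).$$

By (d), its conditional variance is $O(\epsilon/N+G(\pi_t))$, since differences of vertices span $E$. So the accumulated drift error is $O(\epsilon)$ in $L^1$, and the martingale part is $O(\sqrt\epsilon)$ in $L^2$. Gronwall's inequality gives

$$\max_{t<Ns_1}\mathbb E|\vartheta_t-\vartheta(t/N)|=O(\sqrt\epsilon+1/N).$$

By (3.6), the sum in the lemma has expectation of the same order. Let $N\to\infty$ and then $\epsilon\to0$. □

**Theorem 4.4.** *Under the assumptions of section 2.1, let $C\ge3$ and suppose that $\mathcal M$ meets $\operatorname{Int}S_K$. Assume the no-ties condition that any two distinct vertices $v,w$ satisfy*

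$$\Psi(v)\ne\Psi(w)\quad\text{and}\quad w\cdot\psi(v)\ne0.$$

*Then for Lebesgue almost every $\pi_0$ there is a regular vertex $\sigma$ such that, for every $\epsilon>0$,*

$$\mathbb P\big(\operatorname{Av}|\cdot-\sigma|\le\epsilon\big)\to1\quad\text{as }N\to\infty.$$

*Proof.* We may assume $E\ne\{0\}$. It suffices to show that the flow from $R^\infty\pi_0$ converges to a regular vertex. Lemma 4.3 then shows that the chain enters any given neighborhood of that vertex with probability tending to one. Lemma 4.2 applies from the entrance time.

**Step 1: the flow expands volume.** Volume arguments of this kind are familiar for replicator equations [HS98]. The divergence of (4.1) is $-\operatorname{tr}(D^2\Psi\,D\varsigma)$, taken on $E$. It is nonnegative by concavity.

Suppose that $\tau$ is at distance at least $r$ from every vertex. In a representation of $\tau$ by vertices, two vertices $v,w$ have coefficients at least some $\delta=\delta(r)>0$. With $e=v-w$ we get $|e_k|\le\tau_k/\delta$, and so $\sum_ke_k^2/\tau_k\le\delta^{-2}$. Hence $D\varsigma\succeq\delta^2ee^{\mathsf T}$.

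Also $P_e\ne0$, since $\Psi(v)\ne\Psi(w)$. By lemma 3.2, the divergence at such points is bounded below by a positive constant depending on $r$.

**Step 2: almost every orbit stays near the vertices.** The vector field is bounded, so the image of a ball at time $s$ has volume $O((1+s)^{\dim E})$. By Liouville's formula, this volume is the integral over the ball of $\exp\int_0^s\operatorname{div}$.

Markov's inequality and the Borel–Cantelli lemma at integer times give $\int_0^s\operatorname{div}=O(\log s)$ on almost every orbit. On such an orbit, for every $r>0$, the times at distance at least $r$ from all vertices have density zero.

**Step 3: these orbits converge.** The limit of the monotone function $\Psi(\tau(s))$ must equal $\Psi(\sigma)$ for a vertex $\sigma$. This vertex is unique by the no-ties condition. So the orbit is near $\sigma$ at a set of times of density one, and

$$\vartheta(s)/s\to-\Pi_E\psi(\sigma).$$

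By the definition of $\varsigma$, we have $\vartheta(s)\cdot(\tau(s)-v)\ge-\log K$ for every $v\in\mathcal M$. Hence every limit point of $\tau(s)$ minimizes $v\mapsto v\cdot\psi(\sigma)$ on $\mathcal M$. One such limit point is $\sigma$. By the no-ties condition, $\sigma$ is regular and is the only minimizer. Thus $\tau(s)\to\sigma$.

**Step 4: exceptional starts are null.** It remains to show that $R^\infty$ pulls null subsets of $\mathcal M$ back to null sets. We show that it is a $C^1$ submersion (compare [Fal83]).

Near an interior point of $\mathcal M$, use the coordinates $(\vartheta,m)=(\Pi_E\log\pi,m(\pi))$. There $R$ has the form

$$(\vartheta,m)\mapsto\big(\vartheta,(I-P_{\varsigma(\vartheta)})m\big)+O(\|m\|^2).$$

Here $\|I-P_{\varsigma(\vartheta)}\|<1$, because all the weights are positive. So $m$ decays geometrically along nearby orbits. The Jacobians along these orbits are $\operatorname{diag}(I,I-P)$ up to geometrically small errors, and their products converge uniformly. Thus $R^\infty$ is $C^1$ near such a point. It is the identity on $\mathcal M$, so it is a submersion nearby.

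Finally, in the coordinates $\mu=\log\pi$, the map $R$ is the gradient of $\int p\log(\sum_ke^{\mu_k}f_k/p)$. The Hessian is an average of covariance matrices of fully supported categorical laws. It is positive definite on $\mathbb 1^\perp$, so $R$ is a local diffeomorphism of $\operatorname{Int}S_K$. The identity $R^\infty=R^\infty\circ R^l$ now shows that $R^\infty$ is a submersion everywhere. □

## 4.3 Which Classes Survive

Let $\sigma$ be regular, and put $c=\psi(\sigma)$. Consider the problem

$$\text{minimize }\ \frac C2\|m(y-a)\|^2+c\cdot y\quad\text{subject to }\sum_ky_k=0,\ \ y_k\ge0\text{ if }\sigma_k=0.\tag{4.2}$$

This is the local form of maximizing $\ell-\Psi/(CN)$ at $\pi=\sigma+y/N$.

Apply strict complementarity to the minimization of $c\cdot\tau$ over $\mathcal M$, whose value is $0$. We obtain a $\zeta^\circ\in\mathcal H$ such that

$$\rho_k^\circ=c_k+\langle u_k,\zeta^\circ\rangle$$

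is zero on $\operatorname{supp}\sigma$ and positive elsewhere. So $c\cdot y\ge-\langle\zeta^\circ,m(y)\rangle$ for feasible $y$, and (4.2) has a solution $y^*$. The vector $m(y^*)$ is unique by strict convexity. Put

$$\zeta^*=C\,m(y^*-a),\qquad \rho_k=c_k+\langle u_k,\zeta^*\rangle.$$

The feasible set is a convex cone containing each $e_k-\sigma$, and $\rho\cdot\sigma=0$. The optimality conditions therefore give $\rho_k\ge0$ and $\rho_k\sigma_k=\rho_ky_k^*=0$.

**Theorem 4.5.** *Under the assumptions of section 2.1, let $\sigma$ be regular and let $\epsilon>0$. There are $\delta>0$ and $N_0$ such that, for $N\ge N_0$ and every interior start, almost surely on the event $\{\operatorname{Av}|\cdot-\sigma|\le\delta\}$,*

$$\limsup_{T\to\infty}\Big|\frac NT\log\pi_{T,k}+\rho_k\Big|\le\epsilon\quad\text{for all }k.\tag{4.3}$$

*If the densities with $\rho_k=0$ are linearly independent, then also*

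$$\limsup_{T\to\infty}\big|N(\bar\pi_T-\sigma)-y^*\big|\le\epsilon.\tag{4.4}$$

*If all the densities are linearly independent, both conclusions hold almost surely with $\sigma=\pi^\circ$, for every $C$.*

So a class with $\rho_k>0$ goes extinct exponentially fast. Under (4.4), a class with $\sigma_k>0$ or $y_k^*>0$ keeps a positive average weight.

*Proof.* We adapt Tanaka's energy estimate for reflected processes [Tan79]. Put

$$X_{T,k}=-N\log\pi_{T,k}\ge0,\qquad \zeta_T=CT\big(Nm(\bar\pi_T)-m(a)\big).$$

Let $\eta>0$ be small. Constants in $O(\cdot)$ below do not depend on $\eta$ or $N$. Choose $\delta$ and $N_0$ so that theorem 3.4 gives, for all large $T$,

$$\big|\langle u_k,\zeta_T-T\zeta^*\rangle-X_{T,k}+T\rho_k\big|\le\eta T.\tag{4.5}$$

For $k\in\operatorname{supp}\sigma$, the inner product in (4.5) is at least $-\eta T$. These inner products average to zero with weights $\sigma_k$, so each is $O(\eta T)$.

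Let $\Pi$ project $\mathcal H$ onto the orthogonal complement of $\{u_k:\sigma_k>0\}$. We have shown that $(I-\Pi)(\zeta_T-T\zeta^*)=O(\eta T)$. So (4.5) remains true with $\Pi$ applied to $\zeta_T-T\zeta^*$, if $\eta$ is replaced by $\kappa_1\eta$ for a constant $\kappa_1$.

If $\sigma$ has full support, then $\Pi=0$ and the next estimate is unnecessary. Otherwise put

$$r=\frac{\kappa_1\eta}{\min_{\sigma_k=0}\rho_k^\circ}\le1,\qquad \zeta'=(1-r)\zeta^*+r\zeta^\circ,\qquad \omega_T=\Pi(\zeta_T-T\zeta').$$

Note that $\zeta^\circ-\zeta^*$ lies in the range of $\Pi$. We have $\langle u_k,\omega_T\rangle=0$ on $\operatorname{supp}\sigma$. For the other classes, the choice of $r$ gives

$$-T\rho_k-O(\eta T)\le\langle u_k,\omega_T\rangle\le X_{T,k}.$$

The increment of $\omega_T$ is bounded for fixed $N$, and equals

$$\omega_{T+1}-\omega_T=\Pi\Big(N\sum_{j<C}m(\pi_T^{(j)})-C\,m(y^*)+\zeta^*-\zeta'\Big).$$

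Off the support, $y_k^*\ge0$ and $\rho_ky_k^*=0$. Therefore

$$\langle\omega_T,\omega_{T+1}-\omega_T\rangle\le N\sum_{j<C}\pi_T^{(j)}\cdot X_T+O(\eta)\big(T+\|\omega_T\|\big).$$

Moreover, $\pi_T^{(j)}\cdot X_T\le N(\log K+C\log\Lambda_T)$. So the partial sums of the first term grow at most linearly in $T$, almost surely.

Sum over time and divide by $T^2$. The finite number $L=\limsup\|\omega_T\|/T$ satisfies $L^2\le O(\eta)(1+L)$. Hence

$$\limsup_{T\to\infty}\|\zeta_T/T-\zeta^*\|=O(\sqrt\eta).\tag{4.6}$$

Together with (4.5), this proves (4.3).

For small $\eta$, every class with $\rho_k>0$ decays exponentially. So do its inner iterates, because $\Lambda_T=o(T)$ almost surely. Thus $\bar\pi_{T,k}\to0$ for these classes, and $\sigma_k=y_k^*=0$ for them as well.

If the remaining densities are independent, then $m$ is injective on vectors of sum zero supported on the remaining classes. Since

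$$\zeta_T/T-\zeta^*=C\,m\big(N(\bar\pi_T-\sigma)-y^*\big),$$

(4.6) gives (4.4). The last assertion follows because then $\mathcal M=\{\pi^\circ\}$, and the event has probability one by theorem 3.4. □

# Chapter 5. Applied Examples

## 5.1 Rare Classes

**Example 5.1.** Let the densities be linearly independent, and let $\pi^\circ=e_1$, so that there is one majority class. Then $P=0$ and $c_k=\frac C2\|u_k\|^2$. For every $C$, problem (4.2) becomes the nonnegative Lasso

$$\min_{y_2,\dots,y_K\ge0}\ \Big\|\sum_{k\ge2}(y_k-a_k)u_k\Big\|^2+\sum_{k\ge2}y_k\,\chi^2(f_k\|f_1).$$

For $K=2$ this gives

$$y_2^*=(a_2-\tfrac12)_+,\qquad \rho_2=C\,(\tfrac12-a_2)_+\,\chi^2(f_2\|f_1).$$

For large $N$, a class with less than half an expected example per batch goes extinct almost surely. Above the threshold, its average weight is $(a_2-\frac12+o(1))/N$. The threshold does not depend on $C$ or on the densities.

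## 5.2 A Segment of Fixed Points

**Example 5.2.** As in [Coa20, Example 3.9], let $f_3=\alpha f_1+(1-\alpha)f_2$ with $f_1\ne f_2$. Take $a=0$ and $\pi^*=(\pi_1^*,1-\pi_1^*,0)$, where $0<\pi_1^*<\alpha<1$. Then $\mathcal M$ is the segment from $\pi^*$ to

$$\sigma=(0,\ 1-\pi_1^*/\alpha,\ \pi_1^*/\alpha).$$

Moving toward $\sigma$ changes $P$ by a negative multiple of $(u_1-u_2)\otimes(u_1-u_2)$. Since $\phi'>0$, the penalty has negative derivative along the whole segment.

So theorem 4.1 applies for every $C$, and $\sigma$ is regular. Moreover $\rho_1\pi_1^*=\rho\cdot\pi^*=c\cdot\pi^*>0$. For all large $N$, class 1 therefore goes extinct almost surely, although it makes up a fixed fraction of the data. It is displaced by a class that never occurs.

## 5.3 The Transition at $C=2$

**Example 5.3.** On $\{\pm1\}^2$ with the uniform measure, take $p=1$, $a=0$, and

$$f_{1,2}=1\pm\sqrt{0.6}\,x_1,\qquad f_{3,4}=1\pm\sqrt{0.5}\,x_2.$$

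Then $\mathcal M$ consists of the points $\frac12(r,r,1-r,1-r)$ with $0\le r\le1$. On this segment,

$$\Psi=\phi(1)+\phi(0.6\,r)+\phi(0.5\,(1-r)).$$

| $C$ | Penalty on $\mathcal M$ | Long-run behavior for large $N$ |
|---|---|---|
| $1$ | convex, minimized at $r=1/6$ | all four classes keep positive average weight, from every interior start |
| $2$ | linear, minimized at $r=0$ | classes 1 and 2 go extinct, from every interior start |
| $\ge3$ | concave, both ends regular | either pair can go extinct, depending on the start |

For the last row, the inward derivative at $r=1$ is

$$\frac C4-\frac{1-0.4^C}{1.4}\ge\frac34-\frac57>0.$$

The inward derivative at $r=0$ is $0.6\,\phi'(0)-0.5\,\phi'(0.5)>0$. So lemma 4.2 applies at both ends.

For the extinction claims, note that $W_k=I$. By (3.1), at a regular endpoint $c$ is zero on the support and positive on the other pair. Hence $y^*=0$ and $\rho=c$, and theorem 4.5 applies.

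## 5.4 Summary of Conclusions

With fixed class densities and large batches, carrying responsibility weights from batch to batch penalizes the likelihood by $\operatorname{tr}\phi_C(A)/(CN)$. The hyperparameter $C$ thus changes what the layer estimates. With one or two steps, the layer solves a convex selection problem among the maximum likelihood weights. With three or more, the selection problem is concave and the initial weights can matter forever. For every $C$, the noise can remove classes that are present in the data.

The results have three limits. The required batch size is obtained by compactness and is not explicit. Ties, such as $a_2=\frac12$ in example 5.1, are not decided. The densities are held fixed, so the theorems describe a frozen network and do not cover the joint training used in the experiments of [Coa20]. A natural next question is whether a trained bias term cancels the penalty.
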